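\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{{\rm d}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Admissible linear statistics in spiked multivariate models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate tests are often based on a `linear' statistic, the sum of a fixed function over the sample eigenvalues. We ask which of these tests are admissible, in finite samples, against rank one alternatives. For real data with at least three eigenvalues, and complex data with at least four, we give the complete list in each of James' five cases. Only the determinants $\det(I-tY)$, the trace and the largest root occur. In particular, the Lawley--Hotelling test in MANOVA is then inadmissible at every level. For complex data with three eigenvalues there are exceptions, which come from plane cubic curves.
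\end{abstract}

\section{Introduction}

A multivariate test has to reduce a set of sample eigenvalues $y_1,\ldots,y_r$ to one number. The usual choice is a linear statistic $\sum_j f(y_j)$. In multivariate analysis of variance (MANOVA), for example, the criteria of Pillai, Wilks and Lawley--Hotelling correspond to $f(y)=y$, $-\log(1-y)$ and $y/(1-y)$. If the alternative is unrestricted, admissibility does not separate them: all three are admissible, as is Roy's largest root test \citep{gh64,sc67,at82}.

It is now common to assume that the alternative has rank one; see \citet{jn17} for applications. For all five classes of problems in the scheme of \citet{ja64}, \citet{dj14} showed that the likelihood ratio is then a contour integral over $s$ of a scalar weight times
\begin{equation}\label{eq:kernel}
 \prod_{j=1}^r (s-y_j)^{-\gamma},
\end{equation}
where $\gamma=\frac12$ for real and $\gamma=1$ for complex data. This product is the exponential of a linear statistic. When $r$ is large and the spike is subcritical, one saddle point dominates the integral, and a linear statistic is asymptotically optimal \citep{omh13,jo20}. \citet{do17} optimizes the limiting power over $f$ in more general covariance models.

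This note considers the exact question behind these approximations. For fixed dimension and sample sizes, which $f$ give a test that cannot be uniformly improved against rank one alternatives? In essence, we must decide when a level surface of a positive mixture of likelihood ratios is also a level surface of some $\sum f(y_j)$. We assume only that $f$ is measurable, and we allow it to depend on the significance level. The answer is that, apart from limiting cases and the lowest dimensions, the mixture must collapse to a single product \eqref{eq:kernel}.

Two consequences may be singled out.
\begin{itemize}
\item[(a)] The rank one assumption does separate the classical MANOVA tests. Those of Pillai, Wilks and Roy remain admissible. The Lawley--Hotelling test is admissible for $r=2$, and inadmissible at every level for $r\geq3$.
\item[(b)] Real and complex data behave differently when $r=3$. The complex case has further admissible linear statistics, which arise from the addition law on a cubic curve. The real case has none.
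\end{itemize}

Section \ref{sec:main} states the classification and reduces it to a lemma about three variables. Section \ref{sec:ex} works out the examples behind (a) and (b). The lemma is proved in Section \ref{sec:three}, by separate arguments in the complex and real cases.

\section{Admissible linear statistics for rank one}\label{sec:main}

Let $A_1,A_2$ be $r\times r$ hypothesis and error matrices formed from Gaussian data, with degrees of freedom $n_1,n_2\geq r\geq2$, and put $n=n_1+n_2$. We label James' cases as in \citet{jo20}.

In principal components analysis (PCA) and regression with known error covariance (REG$_0$), the null covariance is $I$ and the $y_j$ are the eigenvalues of $Y=\gamma A_1$. In the comparison of two covariance matrices (SigD), MANOVA (REG) and canonical correlations (CCA), they are the eigenvalues of $Y=A_1(A_1+A_2)^{-1}$. Under the null hypothesis, $y=(y_j)$ has a law $\Prob_0$ equivalent to Lebesgue measure on $(0,\bar y)^r$, with $\bar y$ as in Table \ref{tab}.

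A rank one alternative is indexed by $x\in(0,\bar x)$. Here $x=\theta/(1+\theta)$ for a covariance spike $\theta>0$ in PCA and SigD, $x$ is $\gamma$ times the noncentrality in REG$_0$ and REG, and $x$ is the squared population canonical correlation in CCA. Write
\[
 F(z)={}_pF_q(a,b;z)=\sum_{k\geq0}\rho_k\frac{z^k}{k!},\qquad
 \rho_k=\frac{(a_1)_k\cdots(a_p)_k}{(b_1)_k\cdots(b_q)_k},
\]
for the scalar function in the table.

\begin{table}[ht]
\centering\small
\begin{tabular}{llccl}
\hline
Case & $F$ & $\bar x$ & $\bar y$ & Admissible linear tests\\
\hline
PCA & ${}_0F_0$ & $1$ & $\infty$ & $D_0$\\
SigD & ${}_1F_0(\gamma n)$ & $1$ & $1$ & $D_t$, $0\leq t\leq1$\\
CCA & ${}_2F_1(\gamma n,\gamma n;\gamma n_1)$ & $1$ & $1$ & $D_t$, $0\leq t\leq1$\\
REG$_0$ & ${}_0F_1(\gamma n_1)$ & $\infty$ & $\infty$ & $D_t$, $t\geq0$; their truncations; Roy\\
REG & ${}_1F_1(\gamma n;\gamma n_1)$ & $\infty$ & $1$ & $D_t$, $t\geq0$; their truncations; Roy\\
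\hline
\end{tabular}
\caption{The five cases, and the tests that appear in Proposition \ref{prop}.}\label{tab}
\end{table}

Let $w$ have the Dirichlet$(\gamma,\ldots,\gamma)$ law, which is the law of the squared moduli of the coordinates of a uniform unit vector. The Dirichlet average \citep{ca77} of a function $\psi$ of one variable is
\[
 \M\psi(y)=\E\,\psi(w\cdot y).
\]
The likelihood ratio of $x$ against the null is $F_x/\E_0F_x$, where
\[
 F_x(y)=\E\,F(x\,w\cdot y)
\]
is the hypergeometric function of two matrix arguments, one of rank one, written as a spherical average \citep{ja64,dj14}.

A test is a symmetric measurable function of $y$ with values in $[0,1]$. One test is \textit{as good as} another if its size is no larger and its power is no smaller at any $x$. A test is \textit{admissible} if every test as good as it has the same size and power. Tests that agree almost everywhere are identified. A test is \textit{linear} if its size lies in $(0,1)$ and it accepts exactly when
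\[
 \sum_{j=1}^r f(y_j)\leq c,
\]
for some real $c$ and measurable $f:(0,\bar y)\to(-\infty,\infty]$.

For $t>0$, the \textit{determinant test} $D_t$ is the linear test, of any size, with $f(y)=-t^{-1}\log(1-ty)$ for $ty<1$ and $f(y)=\infty$ otherwise. The trace test $D_0$ has $f(y)=y$. Thus in MANOVA $D_0$ is Pillai's test and $D_1$ is Wilks'. Roy's test accepts when $y_{\max}<T$. To \textit{truncate} a test is to intersect its acceptance region with $\{y_{\max}<T\}$. Roy's test and truncations of $D_t$ are linear, since $f$ may take the value $\infty$.

\begin{proposition}\label{prop}
(i) The tests in the last column of Table \ref{tab} are admissible.

(ii) If the data are real and $r\geq3$, or complex and $r\geq4$, then no other linear test is admissible.

(iii) Suppose that the data are complex and $r=3$. In PCA no other linear test is admissible. In each remaining case there are others, of every size in $(0,1)$. For any such test, let $(\sigma,\sigma,\sigma)$ be the point at which the diagonal leaves the acceptance region. Then, almost everywhere near $\sigma$, $f$ is a possibly degenerate elliptic integral
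\[
 f(y)={\rm const}+\int_\sigma^y P(s)^{-1/2}\,\dd s,
\]
where $P$ is a polynomial of degree four that is not a square.
\end{proposition}

Admissibility in (i) is within the class of tests based on the eigenvalues. Inadmissibility of course persists in any larger class. The proof does not exhibit the dominating tests, and in (iii) we do not determine exactly which quartics occur.

Much of (i) is classical. The trace test is locally best, and \citet{ks65} obtained Wilks' test and related determinant criteria as Bayes rules. Our priors follow their idea. Without the rank restriction, complete classes of invariant tests were found by \citet{ma83} for MANOVA and by \citet{cm88} for covariance problems. The latter also prove inadmissibility of tests based on extreme roots. These theorems describe admissible tests in terms of an unspecified prior, and Lemma \ref{lem:cc} below is a simple result of the same type; see also \citet{ma82} and \citet{bm89}. To our knowledge (ii) and (iii) are new, as is consequence (a) for the Lawley--Hotelling test.

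\medskip
\textbf{Proof.}
The examples for (iii) are given in Section \ref{sec:ex}, and Lemma \ref{lem:three} is proved in Section \ref{sec:three}. Everything else is shown here.

We use two standard facts about Dirichlet averages \citep{ca77}. The first is that
\begin{equation}\label{eq:prod}
 \E\,(1-t\,w\cdot y)^{-r\gamma}=\prod_{j=1}^r(1-ty_j)^{-\gamma},\qquad ty_{\max}<1 .
\end{equation}
The second is that, for smooth $\psi$, the function $G=\M\psi$ satisfies the Euler--Poisson--Darboux equations
\begin{equation}\label{eq:epd}
 (y_i-y_j)\,\partial_i\partial_jG=\gamma\,(\partial_iG-\partial_jG),\qquad i\neq j .
\end{equation}
Indeed the product \eqref{eq:kernel} satisfies \eqref{eq:epd}. Expanding \eqref{eq:prod} in $t$ gives \eqref{eq:epd} for polynomial $\psi$, and the general case follows by approximation.

\subsection{The complete class}

Let $\pi$ be a finite measure, on $[0,1]$ if $\bar x=1$ and on $[0,\infty)$ otherwise. Put
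\begin{equation}\label{eq:psi}
 \psi(s)=-1+\int\frac{F(xs)-1}{x}\,\pi(\dd x),\qquad G=\M\psi,
\end{equation}
the integrand being $\rho_1s$ at $x=0$. Let $T\in(0,\bar y]$ be such that $\psi$ is finite on $[0,T)$, and require $T=\bar y$ if $\bar x=1$. The \textit{$(\pi,T)$ test} has acceptance region
\[
 \mathcal A=\{y:\ y_{\max}<T,\ G(y)\leq0\}.
\]
Either $\pi=0$ and $G\equiv-1$, or all $\partial_jG$ are positive on $(0,T)^r$. In both cases $\{G=0\}$ is a null set.

\begin{lemma}\label{lem:cc}
A test with size in $(0,1)$ is admissible if and only if it is a $(\pi,T)$ test.
\end{lemma}

\begin{proof}
Suppose that the test $1-\chi$ is as good as a $(\pi,T)$ test. Thus
\begin{equation}\label{eq:asgood}
 \E_0\chi\geq\Prob_0(\mathcal A),\qquad
 \E_0[\chi F_x]\leq\E_0[1_{\mathcal A}F_x]\quad(0<x<\bar x).
\end{equation}
We show that $\chi=1_{\mathcal A}$. If $T<\bar y$, then $\bar x=\infty$ and $F$ is entire with positive coefficients. For $T'>T$, \eqref{eq:asgood} gives
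\[
 \E_0\bigl[\chi(y)\,\Prob(w\cdot y>T'\mid y)\bigr]\leq F(xT)/F(xT')\to0\qquad(x\to\infty).
\]
Hence $\chi=0$ on $\{y_{\max}>T\}$. Next, \eqref{eq:asgood} implies
\[
 \E_0[\chi\,(F_x-1)/x]\leq\E_0[1_{\mathcal A}\,(F_x-1)/x].
\]
This extends by monotone convergence to $x=0$, and to $x=1$ when $\bar x=1$. Integration against $\pi$ gives $\E_0[\chi(G+1)]\leq\E_0[1_{\mathcal A}(G+1)]\leq1$, and so $\E_0[(\chi-1_{\mathcal A})G]\leq0$. The integrand is nonnegative, so $\chi=1_{\mathcal A}$.

Conversely, let $\varphi$ be admissible and let $x_1,x_2,\ldots$ be dense in $(0,\bar x)$. The problem with alternatives $x_1,\ldots,x_N$ has a compact convex risk set. It therefore has a Bayes test $\varphi_N$ that is as good as $\varphi$ at $0,x_1,\ldots,x_N$. This test rejects where $\sum_1^N c_iF_{x_i}>c_0$ and accepts where the reverse inequality holds, for constants $c_i\geq0$ not all zero. Since $F_x>1$ and the size is less than one, $c_0>\sum_1^Nc_i$, and we scale the difference to be $1$. Then $\sum_1^N c_iF_{x_i}-c_0=\M\psi_N$, where $\psi_N$ is given by \eqref{eq:psi} with $\pi_N=\sum_1^N c_ix_i\delta_{x_i}$.

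Pass to a subsequence along which $\psi_N(s)$ converges in $[-1,\infty]$ for each rational $s\in[0,\bar y)$. Let $T$ be the supremum of those $s$ with a finite limit. If $y_{\max}>T$, choose a rational $s$ between them. Then
\[
 \M\psi_N(y)\geq-1+(1+\psi_N(s))\,\Prob(w\cdot y>s)\to\infty .
\]
The sizes are bounded away from one, so $T>0$.

For $0<s<T$, the $k$th Taylor coefficient $(\rho_k/k!)\int x^{k-1}\dd\pi_N$ of $\psi_N$ is $O(s^{-k})$, uniformly in $N$ and $k$. Along a further subsequence, therefore, $\pi_N$ converges weakly and with all moments to some $\pi$, and $\psi_N\to\psi$ locally uniformly on $[0,T)$. If $\bar x=1$, then $1+\psi_N(s)\leq\pi_N[0,1]\,F(s)$, which forces $T=\bar y$.

Thus $\varphi_N$ tends almost everywhere to the $(\pi,T)$ test. Power is continuous in $x$, so that test is as good as $\varphi$. By admissibility $\varphi$ is as good as it, and the first part of the proof shows that they are equal.
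\end{proof}

Part (i) now follows. Outside PCA, there is a positive variable $Z$ with $\E Z^k=(r\gamma)_k/\rho_k$. With independent factors, it is
\[
\begin{array}{ll}
\text{SigD:} & {\rm Beta}(r\gamma,(n-r)\gamma),\\
\text{CCA:} & {\rm Beta}(r\gamma,(n-r)\gamma)\cdot{\rm Beta}(n_1\gamma,n_2\gamma),\\
\text{REG}_0\text{:} & {\rm Gamma}(r\gamma)\cdot{\rm Gamma}(n_1\gamma),\\
\text{REG:} & {\rm Gamma}(r\gamma)\cdot{\rm Beta}(n_1\gamma,n_2\gamma).
\end{array}
\]
Then $\E F(tZs)=(1-ts)^{-r\gamma}$, and by \eqref{eq:prod}
\begin{equation}\label{eq:mix}
 \E\,F_{tZ}(y)=\prod_{j=1}^r(1-ty_j)^{-\gamma}.
\end{equation}
So $D_t$ and its truncations are obtained by taking $\pi(\dd x)$ to be a suitable multiple of $x\,\Prob(tZ\in\dd x)$. In SigD and CCA this measure is carried by $[0,1]$ when $t\leq1$. A point mass at $0$ gives $D_0$, and $\pi=0$ gives Roy's test.

The converse uses the positivity of $\pi$ through the behaviour of $\psi$ at negative arguments, outside the sample space.

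\begin{lemma}\label{lem:neg}
The function $\psi$ of a $(\pi,T)$ test extends analytically to a complex neighbourhood of $(-\infty,T)$, and $\psi(s)\leq-1$ for $s\leq0$.
\end{lemma}

\begin{proof}
There is a positive variable $W$ with $\E W^k=4^k(\frac12)_k\rho_k=(2k)!\,\rho_k/k!$. It is $4$ times a product of independent factors: a Gamma$(a_l)$ for each $l$, together with a Gamma$(\frac12)$ if $q=0$ or a Beta$(\frac12,b_1-\frac12)$ if $q=1$. Let $m$ be the image of the finite measure $W\,\dd\Prob\,\pi(\dd x)$ under $v=xW$. Comparing power series, we find for real $|\zeta|<\sqrt T$ that
\[
 \psi(\zeta^2)+1=\int\frac{\cosh(\zeta\sqrt v)-1}{v}\,m(\dd v)<\infty .
\]
Since $|\cosh\zeta|\leq\cosh\Re\zeta$, the integral is an even holomorphic function in the strip $|\Re\zeta|<\sqrt T$. For imaginary $\zeta$ its integrand is nonpositive.
\end{proof}

\subsection{The boundary of a linear test}

For the rest of this section let $r\geq3$. Consider an admissible linear test other than Roy's, and represent it as a $(\pi,T)$ test. Then $\psi$ has a zero $\sigma\in(0,T)$, since otherwise $\mathcal A=\{y_{\max}<T\}$. Put
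\[
 \Phi(y)=\sum_jf(y_j)-c .
\]

\begin{lemma}\label{lem:reg}
After a change on a null set, $f$ is analytic near $\sigma$ with $f'>0$. Near $(\sigma,\ldots,\sigma)$ we have $G=U\Phi$, with $U$ analytic and positive.
\end{lemma}

\begin{proof}
Let $I$ be a small open interval about $\sigma$. Write $y'=(y_2,\ldots,y_r)$ and $S=\sum_{j\geq2}f(y_j)$. For $u<u'$ in $I$, there is a nonempty open set of $y'$ with $G(u,y')<0<G(u',y')$. By Fubini's theorem, if $u,u'$ avoid a fixed null set, some such $y'$ satisfies $f(u)+S\leq c<f(u')+S$. We may therefore take $f$ to be finite and strictly increasing on $I$.

Fix $y_1$ near $\sigma$. The zeros of $G$ with this first coordinate and with $y_3=\cdots=y_r$ form an arc, on which each of $y_2$ and $y_3$ is an analytic parameter. A monotone function is differentiable almost everywhere, so $f$ is differentiable at both $y_2$ and $y_3$ for almost every point $y$ of the arc in $I^r$. Take such a point.

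Arbitrarily near $y$ there are open sets on which the first coordinate is below $y_1$ and $G>0$. There are others on which it is above $y_1$ and $G<0$. Hence
\[
 f(y_1-)+S\geq c\geq f(y_1+)+S .
\]
So $f$ is continuous near $\sigma$. The same inequalities now show that $\Phi=0$ at all zeros of $G$ near $(\sigma,\ldots,\sigma)$.

Starting from $y$, vary $y_1$ and $y_2$ along $\{G=0\}$ with the other coordinates fixed. Since $\Phi=0$ and $f$ is differentiable at $y_2$, it is differentiable at $y_1$. Thus $f'$ exists near $\sigma$, and
\[
 f'(y_1)=f'(y_2)\,\partial_1G/\partial_2G\qquad\text{on }\{G=0\}.
\]
Set $y_2=\sigma$ and solve $G=0$ for $y_3=\cdots=y_r$ in terms of $y_1$. This shows that $f'$ is analytic. It also shows that $f'(\sigma)>0$, because $f$ is not locally constant. Finally, $G$ and $\Phi$ have positive partial derivatives and locally the same zero set, which gives the factorization.
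\end{proof}

Write $h=1/f'$, and let $H$ be a small piece of $\{\Phi=0\}$ about $(\sigma,\ldots,\sigma)$. Square brackets denote divided differences. The next lemma holds for any $f$ that is analytic near $\sigma$ with $f'>0$ and $rf(\sigma)=c$.

\begin{lemma}\label{lem:uniq}
If $G=U\Phi$ is an analytic solution of \eqref{eq:epd}, possibly complex valued, then for distinct $i,j,k$,
\begin{equation}\label{eq:U}
 h(y_i)\partial_iU-h(y_j)\partial_jU=-\gamma\,(y_i-y_j)\,h[y_i,y_j,y_k]\,U\qquad\text{on }H.
\end{equation}
Any two analytic solutions of \eqref{eq:epd} that vanish on $H$ are linearly dependent.
\end{lemma}

\begin{proof}
On $H$ we have $\partial_iG=U/h(y_i)$ and $\partial_i\partial_kG=\partial_iU/h(y_k)+\partial_kU/h(y_i)$. So \eqref{eq:epd} becomes
\[
 h(y_i)\partial_iU+h(y_k)\partial_kU=-\gamma\,h[y_i,y_k]\,U .
\]
Subtracting the same equation for the pair $j,k$ gives \eqref{eq:U}.

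The vector fields in \eqref{eq:U} span the tangent spaces of $H$. Hence, if $U$ vanishes at one point of $H$, it vanishes on all of $H$. In that case either $G\equiv0$, or $G=\tilde U\Phi^l$ with $l\geq2$ and $\tilde U\not\equiv0$ on $H$. The second possibility is excluded: dividing \eqref{eq:epd} by $\Phi^{l-2}$ and restricting to $H$ gives $(y_1-y_2)\tilde U=0$. A solution is therefore determined by the value of $U$ at one point of $H$.
\end{proof}

The main step is the following.

\begin{lemma}\label{lem:three}
Let $r=3$, and let $\psi$ be any real analytic function on $(-\infty,T)$ with $\limsup_{s\to-\infty}\psi(s)<0$. Suppose that $\M\psi=U\Phi$ near $(\sigma,\sigma,\sigma)$, where $\sigma<T$, $3f(\sigma)=c$, and $U$ and $f'$ are analytic and positive. If $h$ is not a polynomial of degree at most two, then $\gamma=1$ and $h^2$ is a polynomial of degree four. Moreover $\psi$ is then a nonzero multiple of $h''+2\kappa$ near $\sigma$, where $\kappa^2$ is the leading coefficient of $h^2$.
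\end{lemma}

\subsection{Parts (ii) and (iii)}\label{sec:concl}

Suppose first that $h$ is a polynomial of degree at most two. For $z\neq\sigma$, the function
\[
 \Delta_z(y)=\prod_{j=1}^r\Bigl(\frac{z-y_j}{z-\sigma}\Bigr)^{-\gamma}
\]
solves \eqref{eq:epd} near $(\sigma,\ldots,\sigma)$. In each case below we exhibit a nonzero solution that vanishes on $H$. By Lemma \ref{lem:uniq}, $G$ is a multiple of it.

If $h$ is constant, the solution is $\sum y_j-r\sigma$. By analytic continuation the test is $D_0$, truncated at $T$.

If $h$ has degree one and root $z$, the solution is $\Delta_z-1$. Since $\psi(s)=G(s,\ldots,s)$ is analytic on $(-\infty,T)$, we must have $z\geq T$. The test is $D_t$ with $t=1/z\leq1/T$, truncated at $T$. Recall that $T=\infty$ in PCA and $T=1$ in SigD and CCA. These two cases therefore give only tests in Table \ref{tab}.

If $h$ has degree two, the solution is $\Delta_{z_1}-\Delta_{z_2}$ when $h$ has distinct roots $z_1,z_2\in\mathbb C$, and $\partial_z\Delta_z$ when it has a double root $z$. Then $\psi(s)$ is a linear combination of terms $(z-s)^{-r\gamma}$ and $(z-s)^{-r\gamma-1}$. Every branch of such a function tends to $0$ as $s\to-\infty$, contrary to Lemma \ref{lem:neg}. So degree two is impossible for every $r\geq3$.

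Now suppose that $h$ is not a polynomial of degree at most two. If $r=3$, Lemmas \ref{lem:neg} and \ref{lem:three} show that the data are complex and that $f$ has the form stated in (iii). They also show that $\psi$ is algebraic. In PCA $\psi$ is entire, so it would be a polynomial. By \eqref{eq:psi}, $\pi$ would then be concentrated at $0$ and the test would be $D_0$.

If $r\geq4$, fix $y_4=\cdots=y_r=\eta$ near $\sigma$. The variable $R=w_1+w_2+w_3$ is independent of $(w_1,w_2,w_3)/R$, which is Dirichlet$(\gamma,\gamma,\gamma)$. As a function of $y_1,y_2,y_3$, therefore, $G$ is the Dirichlet average of
\[
 \psi_\eta(s)=\E\,\psi\bigl(Rs+(1-R)\eta\bigr).
\]
This function is analytic on $(-\infty,T)$. By Lemma \ref{lem:neg} and Fatou's lemma, $\limsup_{s\to-\infty}\psi_\eta(s)\leq-1$. It vanishes at the point $\sigma_\eta$ defined by
\[
 3f(\sigma_\eta)=c-(r-3)f(\eta).
\]
Lemma \ref{lem:three} applies at $\sigma_\eta$ and gives $h''(\sigma_\eta)^2=4\kappa^2$, where $\kappa^2$ depends only on $h$. As $\eta$ varies, $\sigma_\eta$ fills an interval. Hence $h''$ is constant, a contradiction. \qed

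\section{Examples}\label{sec:ex}

\textit{The Lawley--Hotelling test.} Consider MANOVA, with $f(y)=y/(1-y)$. The acceptance region is not a cube, so the test is not Roy's. Here $h(y)=(1-y)^2$ has degree two, which Section \ref{sec:concl} excludes. For all $r\geq3$, real or complex, the test is therefore inadmissible at every level.

The differential equations alone would not have shown this. The boundary of the test is the zero set of
\[
 \prod_j(1-y_j)^{-\gamma}\Bigl(\sum_j\frac{y_j}{1-y_j}-c\Bigr),
\]
which does solve \eqref{eq:epd}. What fails is the positivity of the prior.

\medskip
\textit{Remark.} The condition $r\geq3$ is needed. Let $r=2$ and put $t=(c+2)/(c+1)$. The Lawley--Hotelling acceptance region can then be rewritten as
\[
 (1-ty_1)(1-ty_2)\geq(c+1)^{-2},\qquad ty_{\max}<1 .
\]
So the test is $D_t$, with $t$ depending on the level, and it is admissible by part (i). In fact linearity is no local restriction when $r=2$. A symmetric decreasing curve $y_2=\iota(y_1)$ is the zero set of $f(y_1)+f(y_2)$ with $f(y)=y-\iota(y)$.

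\medskip
\textit{An exceptional test.} Take complex data with $r=3$, in any case other than PCA. For $1\leq z_1<z_2<9z_1$ put
\[
 e(s)=\sqrt{\frac{z_1-s}{z_2-s}},\qquad e_j=e(y_j).
\]
We show that the test with acceptance region
\begin{equation}\label{eq:exotic}
 y_{\max}<z_1,\qquad e_1+e_2+e_3\geq1
\end{equation}
is a $(\pi,T)$ test.

The function $(z_2-s)^2e(s)$ is holomorphic off $[z_1,z_2]$ and equals $s^2+O(s)$ at infinity. Its imaginary part on the upper side of the cut is $-(u-z_1)^{1/2}(z_2-u)^{3/2}$. By Cauchy's formula,
\[
 (z_2-s)^2e(s)=s^2+(\text{affine in }s)-\int_{z_1}^{z_2}\frac{\varrho(u)}{u-s}\,\dd u,
\]
where $\varrho(u)$ is a positive multiple of $(u-z_1)^{1/2}(z_2-u)^{3/2}$. Add $(z_2-s)^2$ to both sides and take second divided differences. This gives
\begin{equation}\label{eq:ident}
 \int_{z_1}^{z_2}\frac{\varrho(u)\,\dd u}{\prod_j(u-y_j)}-2
 =(1-e_1-e_2-e_3)\,\frac{\prod_j(1+e_j)}{\prod_{i<j}(e_i+e_j)} .
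\end{equation}
To check the right side, put $v=(z_2-s)/(z_2-z_1)=1/(1-e^2)$. The divided difference of $(z_2-s)^2(1+e)$ is the ratio of the $3\times3$ determinants with rows $(1,v_j,v_j^2(1+e_j))$ and $(1,v_j,v_j^2)$. After division by $\prod_{i<j}(e_j-e_i)$, these determinants are
\[
 \frac{e_1+e_2+e_3-1}{\prod_j(1-e_j)^2(1+e_j)}
 \qquad\text{and}\qquad
 \frac{\prod_{i<j}(e_i+e_j)}{\prod_j(1-e_j^2)^2}.
\]

By \eqref{eq:mix}, $\prod_j(u-y_j)^{-1}=u^{-3}\,\E F_{Z/u}(y)$, and here $1/u\leq1$. Also \eqref{eq:ident} is negative at $y=0$, because $z_2<9z_1$. Hence \eqref{eq:ident} is a positive multiple of a function $G$ of the form \eqref{eq:psi}, and \eqref{eq:exotic} is a $(\pi,T)$ test with $T=\min(z_1,\bar y)$.

As $z_2$ runs from $z_1$ to $9z_1$, the size moves continuously from $\Prob_0(y_{\max}\geq z_1)$ to $1$. Every size in $(0,1)$ is thus attained, with $z_1=1$ when $\bar y=1$ and with $z_1$ large in REG$_0$. These tests are linear, with $f=-e$, and admissible by Lemma \ref{lem:cc}. They are not in Table \ref{tab}. Indeed the boundary determines $h$ up to a factor, and here $h$ is proportional to $(z_1-y)^{1/2}(z_2-y)^{3/2}$. This supplies the examples for part (iii).

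\section{Three variables}\label{sec:three}

Here we prove Lemma \ref{lem:three}. We first show that $H$ consists of the abscissae of collinear triples on a plane cubic. This step is a form of the theorem of \citet{gs24} on hexagonal webs of lines; see also \citet{pp15}. We give a direct proof, since the lines have first to be constructed and we need a formula for $U$. We then express $\psi$ through the cubic and let its argument tend to $-\infty$.

\subsection{A cubic curve}

We work on the surface $H$, which we take to be simply connected and symmetric. Put $\dd f_j=\dd y_j/h(y_j)$, so that $\sum\dd f_j=0$. Let $V=U^{1/\gamma}$. Then \eqref{eq:U} says that
\begin{equation}\label{eq:V}
 \dd\log V=-h[y_1,y_2,y_3]\sum_jy_j\,\dd f_j .
\end{equation}
With $s$ a parameter, define
\[
 \Pi(s)=V\prod_{j=1}^3(s-y_j),\qquad
 \omega_s=\Pi(s)\sum_j\frac{\dd f_j}{s-y_j}.
\]
Let $Q$ be the polynomial of degree at most two that interpolates $h$ at $y_1,y_2,y_3$. Its coefficient of $s^2$ is $h[y_1,y_2,y_3]$. So \eqref{eq:V} and $\sum\dd f_j=0$ give
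\[
 \sum_j\frac{Q(s)-Q(y_j)}{s-y_j}\,\dd f_j=-\dd\log V .
\]
Since $\dd\log\Pi(s)=\dd\log V-\sum_jQ(y_j)\,\dd f_j/(s-y_j)$, we obtain
\begin{equation}\label{eq:dPi}
 \dd\Pi(s)=-Q(s)\,\omega_s .
\end{equation}

The form $\omega_s/\Pi(s)$ is closed, each of its terms involving only one variable. By \eqref{eq:dPi}, $\dd\Pi(s)\wedge\omega_s=0$, so $\omega_s$ is closed too. It is a polynomial in $s$ whose coefficient of $s^2$ is $V\sum\dd f_j=0$. There are therefore analytic functions $\mu,\nu$ on $H$, symmetric in the $y_j$, with
\begin{equation}\label{eq:munu}
 \omega_s=s\,\dd\mu+\dd\nu,\qquad \dd\mu=V\sum_jy_j\,\dd f_j .
\end{equation}
Setting $s=y_j$ gives
\begin{equation}\label{eq:line}
 y_j\,\dd\mu+\dd\nu=\Pi'(y_j)\,\dd f_j .
\end{equation}
Thus $\dd(\mu y_j+\nu)$ is a multiple of $\dd y_j$, and
\begin{equation}\label{eq:g}
 \mu y_j+\nu=g(y_j),\qquad j=1,2,3,
\end{equation}
for an analytic function $g$. By symmetry $g$ does not depend on $j$. It is not affine, because $\mu$ is not constant.

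Where the $y_j$ are distinct, \eqref{eq:line} shows that $\mu,\nu$ are local coordinates. In these coordinates \eqref{eq:dPi} reads
\[
 \partial_\nu\Pi=-Q,\qquad \partial_\mu\Pi=s\,\partial_\nu\Pi .
\]
Hence $\partial_\mu^k\Pi=s^k\partial_\nu^k\Pi$. It follows that $\partial_\nu^k\Pi$ has degree at most $3-k$ in $s$, and vanishes for $k\geq4$. Fix a point with coordinates $(\mu_*,\nu_*)$ and define
\[
 C(s,z)=\sum_{k=0}^3\partial_\nu^k\Pi(s)\Big|_{(\mu_*,\nu_*)}\frac{(z-\mu_*s-\nu_*)^k}{k!},
\]
a polynomial of total degree at most three. By Taylor's formula, and then by analytic continuation over all of $H$,
\begin{equation}\label{eq:cubic}
 C(s,\mu s+\nu)=V\prod_j(s-y_j),\qquad \partial_zC(s,\mu s+\nu)=-Q(s).
\end{equation}
Let $L(\mu)$ be the coefficient of $s^3$ in $C(s,\mu s)$. From \eqref{eq:g} and \eqref{eq:cubic},
\begin{equation}\label{eq:curve}
 C(y,g(y))=0,\qquad h(y)=-\partial_zC(y,g(y)),\qquad V=L(\mu).
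\end{equation}
In particular $g$ is algebraic. By assumption $h$ is not a polynomial of degree at most two, so $C$ has degree at least two in $z$.

\subsection{Complex case}

Let $\gamma=1$. By the Hermite--Genocchi formula, $g[y_1,y_2,y_3]=\M(g''/2)$. This function solves \eqref{eq:epd}, vanishes on $H$ by \eqref{eq:g}, and is not identically zero. By Lemma \ref{lem:uniq}, $\psi$ is a nonzero multiple of $g''$.

Consequently $g$ continues along the negative axis, and $|g(s)|\geq\epsilon s^2$ for some $\epsilon>0$ as $s\to-\infty$. If $C$ had a term in $z^3$, it would dominate all others in the equation $C(s,g(s))=0$. In its absence, a term in $sz^2$ would do so. Thus
\begin{equation}\label{eq:quad}
 C(s,z)=c_2z^2+C_1(s)z+C_0(s),\qquad c_2\neq0,\quad\deg C_1\leq2,\quad\deg C_0\leq3 .
\end{equation}
The coefficient $\kappa$ of $s^2$ in $C_1$ is nonzero, since otherwise $c_2z^2$ would dominate. By \eqref{eq:curve}, $h=-2c_2g-C_1$. Therefore
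\[
 h^2=C_1^2-4c_2C_0,\qquad h''+2\kappa=-2c_2\,g'',
\]
as the lemma asserts.

\subsection{Real case}

Let $\gamma=\frac12$. We must reach a contradiction. Now $w_1$ has the Beta$(\frac12,1)$ law, so that for $u<v$ the function $G=\M\psi$ satisfies
\[
 G(u,v,v)=\frac{1}{2\sqrt{v-u}}\int_u^v\frac{\psi(s)}{\sqrt{v-s}}\,\dd s .
\]
Differentiation in $u$ gives $\psi(u)=G+2(u-v)\,\partial_1G$.

Restrict to the curve of points $(u,v,v)$ in $H$, with parameter $u$. On it $G=0$ and $\partial_1G=U/h(u)$, so $\psi(u)=2(u-v)U/h(u)$. Also $\dd f_2=\dd f_3=-\frac12\dd f_1$, so \eqref{eq:munu} gives $\dd\mu/\dd u=V(u-v)/h(u)$. Since $U^2=V=L(\mu)$, we arrive at
\begin{equation}\label{eq:real}
 \psi(u)^2=\frac{4}{L(\mu)}\Bigl(\frac{\dd\mu}{\dd u}\Bigr)^2 .
\end{equation}
On the same curve, \eqref{eq:cubic} and \eqref{eq:line} give
\begin{equation}\label{eq:tangent}
 C(s,\mu s+\nu)=L(\mu)(s-u)(s-v)^2,\qquad \dd\nu=-v\,\dd\mu .
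\end{equation}

By \eqref{eq:g}, $\mu=g'(v)$ and $\nu=g(v)-vg'(v)$ are algebraic functions of $v$. So is $u$, by the coefficient of $s^2$ in \eqref{eq:tangent}. Hence $v,\mu,\nu$ are algebraic functions of $u$. Continue them to $u=-\infty$ along the negative axis, passing around their finitely many singularities within the domain of $\psi$. The identities \eqref{eq:real} and \eqref{eq:tangent} persist. For large $|u|$ the three functions are given by Puiseux series, possibly with complex coefficients. We write $\asymp$ for equality of orders of magnitude as $u\to-\infty$.

If $\mu$ has a finite limit $\mu_0$, replace $C(s,z)$ by $C(s,z+\mu_0s)$, $\mu$ by $\mu-\mu_0$ and $g(y)$ by $g(y)-\mu_0y$. This preserves the identities above and the degree of $C$ in $z$. We may thus assume that $\mu\asymp|u|^\delta$ with $\delta\neq0$. Then $L(\mu)\asymp\mu^k$, where $k\in\{0,1,2,3\}$ is the degree of $L$ if $\delta>0$, and its order of vanishing at $0$ if $\delta<0$. Since $\psi$ is bounded away from zero near $-\infty$, \eqref{eq:real} requires
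\begin{equation}\label{eq:exp}
 (2-k)\,\delta\geq2 .
\end{equation}
Finally, the relation $\mu v=-\mu\,\dd\nu/\dd\mu$ leaves two possibilities:
\begin{itemize}
\item[(A)] $\nu\to\infty$ and $\mu v\asymp\nu$;
\item[(B)] $\nu$ has a finite limit $\nu_0$ and $\mu v\to0$.
\end{itemize}

Suppose that $\delta>0$. By \eqref{eq:exp}, $k\leq1$. So $C$ has no term in $z^3$ or $sz^2$, and has the form \eqref{eq:quad}. In case (A), setting $s=0$ in \eqref{eq:tangent} gives $\nu^2\asymp L(\mu)\,u\,\nu^2/\mu^2$. In case (B), $v\to0$ and the coefficient of $s^2$ gives $\mu^2\asymp L(\mu)\,u$. Either way
\[
 u\asymp\mu^2/L(\mu)\asymp|u|^{(2-k)\delta},
\]
which contradicts \eqref{eq:exp}.

Suppose that $\delta<0$. By \eqref{eq:exp}, $k=3$ and $\delta\leq-2$. So the cubic part of $C$ is $c_3z^3$ with $c_3\neq0$, and $\mu u\to0$. In case (A), setting $s=0$ gives $\nu^3\asymp\mu^3uv^2\asymp\mu u\,\nu^2$. Then $\nu\to0$, which is absurd. In case (B), replace $s$ by $s/\mu$ in \eqref{eq:tangent} to get, for every fixed $s$,
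\[
 C(s/\mu,\,s+\nu)=c_3(s-\mu u)(s-\mu v)^2\longrightarrow c_3s^3 .
\]
Let $s^lK(z)$ be the part of $C(s,z)$ of highest degree in $s$. If $s\neq0$ and $K(s+\nu_0)\neq0$, the left side is of order $\mu^{-l}$. Hence $l=0$, and $C$ depends on $z$ alone. By \eqref{eq:curve}, $g$ is then constant. But $g$ is not affine, and this contradiction completes the proof of Lemma \ref{lem:three}. \qed

\end{document}
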